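# On the Privacy-Robustness-Utility Trilemma Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex losses, the extra error caused by requiring both differential privacy (DP) and robustness to adversarial workers does not grow with the dimension. In large models it is hidden by the cost of privacy alone. We show that this fails for general losses, and we determine the correct rate. Suppose that $n$ workers, $f\le n/4$ of them adversarial, each hold $m$ samples and must learn a class of $e^d$ models through a curious server. For $d\gtrsim\log(nm)$, the minimax excess risk is, up to logarithmic factors and truncation at 1,
$$\sqrt{\frac dm}+\min\Big\{\frac d{\sqrt m},\frac d{\varepsilon m}\Big\}+\frac d{\varepsilon m\sqrt n}+\frac fn\cdot\frac d{\varepsilon m}.$$
The same rate holds for smooth non-convex losses in dimension $d$. The adversarial fraction thus multiplies the dimension, and a constant fraction of adversaries makes $n$ workers essentially no better than one. The lower bound covers fully interactive algorithms and approximate DP. It uses priors under which the transcript of every private worker concentrates, so that a few adversaries can cancel all the information it carries. The upper bound is attained by a purely private voting algorithm.

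## 1 Introduction

In distributed learning, $n$ workers train a common model with the help of a server. When the workers are institutions such as hospitals, two requirements arise together.

**Privacy.** The server may be curious. Everything a worker sends must then be differentially private with respect to its records.

**Robustness.** Up to $f$ workers may be adversarial and send arbitrary messages. The model must be accurate regardless.

**Combining the two.** Allouah et al. (2023) asked what the combination costs. For smooth strongly convex losses in dimension $d$, with $m$ records per worker and heterogeneity $G$, they gave the rate
$$\frac d{\varepsilon^2nm^2}+\frac fn\cdot\frac1{\varepsilon^2m^2}+\frac fn\,G^2 .$$
They call this a trilemma because the middle term couples the two requirements. That term is mild. It is below the first term when $f\le d$, and below the third when $G\ge1/(\varepsilon m)$. Their spectral aggregation rule is designed to keep the dimension out of it.

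This leaves open whether the dimension can always be kept out of the coupled term, or whether that is a benefit of the losses considered. We settle the question for general bounded losses, which include model selection and agnostic classification.

### 1.1 Contributions

**Main results.** Let the class contain $K$ models, and write $d=\ln K$. We prove that the minimax excess risk is, up to factors $\log n$ and $\log^2 d$,
$$R:=\min\Big\{1,\ \sqrt{\frac dm}+\min\Big\{\frac d{\sqrt m},\frac d{\varepsilon m}\Big\}+\frac d{\varepsilon m\sqrt n}+\frac fn\cdot\frac d{\varepsilon m}\Big\}.\tag{1}$$
This has three consequences, all up to logarithmic factors.

1. *The coupled term carries the dimension.* The last term exceeds the third as soon as $f>\sqrt n$, however large $d$ is. No aggregation rule and no amount of interaction avoids it.

2. *The value of collaboration has three caps.* A single private worker attains $\sqrt{d/m}+d/(\varepsilon m)$. By (1), collaboration leaves the first term unchanged and divides the second by
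$$\max\Big\{1,\ \min\Big\{\sqrt n,\ \frac nf,\ \frac1{\varepsilon\sqrt m}\Big\}\Big\}.$$

3. *Neither requirement alone explains the cost.* Take $f=n/4$ and $d/m\le\varepsilon\le1/\sqrt{nm}$. Privacy alone costs $d/(\varepsilon m\sqrt n)$. Robustness alone costs no more than $\sqrt{d/m}$, by taking medians of the reported losses. Together they cost $d/(\varepsilon m)$, which is $\sqrt n$ times the sum.

The coupled term also appears in the empirical setting of Allouah et al. with $G=0$, where robustness alone costs nothing (Theorem 3.2).

**Independent contributions.** The second term of (1) needs no adversary. It shows that, under strong privacy, the sampling error $\sqrt{d/m}$ is inflated to $d/\sqrt m$. We also give a general way to turn a statement about one private mechanism into an attack on any interactive algorithm (Lemma A.1).

### 1.2 Overview of Proof Techniques

**Lower bound.** We draw the qualities of the $K$ models independently from an exponential law of scale $b$. The best model then leads a typical one by about $bd$. Yet this prior satisfies a Poincaré inequality whose constant does not depend on $K$. We deduce that a private worker's transcript is rarely more likely than under the average instance by a factor above $1+O(b\varepsilon m\log n)$.

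When this factor is below $1+cf/n$, a randomly placed adversary can supply exactly the missing probability mass. The server's view becomes almost independent of the instance. The attack therefore hides a gap of $bd$ at roughly the cost of hiding a gap of $b$.

**Upper bound.** The server perturbs the losses with public Gumbel noise and repeatedly halves the class at random. Workers cast private votes for the better half. After $t$ halvings the leader has a margin of order $t$, so later votes need less privacy budget. The growing margin also absorbs the differences between the workers' samples.

### 1.3 Prior Work

Lowy and Razaviyayn (2023) found near-optimal rates for convex learning with a curious server and no adversaries. Work following Allouah et al. (2023) studies efficient aggregation and shared secrets (Allouah et al., 2025), weaker assumptions (Islamov et al., 2026), user-level privacy (Xiang et al., 2026), and generalization (Boudou et al., 2026). These papers analyze gradient methods, whereas we study the excess risk of arbitrary algorithms on general classes.

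The closest attacks concern local DP. Cheu et al. (2021) showed that a few corrupted users can obscure the input distribution of a non-interactive protocol. They, Acharya et al. (2021), and Chhor and Sentenac (2023) obtain an error for distribution estimation that grows with the square root of the domain size. In those models each record is randomized separately. There, selecting among $K$ models already takes polynomially many users in $K$ (Ullman, 2018). Our workers process $m$ records jointly, and each can solve the problem alone once $m$ is polynomial in $d/\varepsilon$.

With one dataset, the exponential mechanism (McSherry and Talwar, 2007) is optimal for selection (Steinke and Ullman, 2017). Our algorithm builds on the noisy binary search of Steinke (2025), and on the idea of Leeman and Manurangsi (2025) that subsampling candidates creates a gap. Identifying a sample through shared randomness and hash bits is standard in protocol compression (Braverman and Rao, 2011). To our knowledge, (1) is the first tight rate for general classes under both constraints.

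### 1.4 Paper Outline

Section 2 states the problem and Section 3 the lower bounds. Section 4 presents the algorithm, and Section 5 derives the matching rate. Section 6 lists open questions. Full proofs are in Appendices A and B.

## 2 Problem Statement

Let $\Theta$ be a set of $K\ge2$ models, let $d=\ln K$, and let $\ell:\Theta\times\mathcal X\to[0,1]$ be a loss. Each of $n\ge3$ workers holds a dataset $\mathcal D_i$ of $m$ independent samples from an unknown law $P$. Write
$$\mathcal L(\theta)=\mathbb E_{x\sim P}\,\ell(\theta;x),\qquad \mathcal L_i(\theta)=\frac1m\sum_{x\in\mathcal D_i}\ell(\theta;x),\qquad \nu=\max\Big\{\frac1{\sqrt n},\frac fn\Big\}.$$
Workers have independent private coins and communicate only with the server. The server may query them adaptively, any bounded number of times. Its *view* consists of its own coins and all messages.

### 2.1 Robustness

A set of at most $f<n/2$ workers, fixed in advance, is adversarial. The others form the honest set $\mathcal H$. Adversaries may know $P$, the data, and all messages.

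**Definition 2.1.** An algorithm is *$(f,\varrho)$-robust* if, for every $P$ and every adversary, its output satisfies $\mathcal L(\hat\theta)-\min\mathcal L\le\varrho$ with probability at least $2/3$. It is *empirically $(f,\varrho)$-robust* if the same holds for all fixed honest datasets whose losses $\mathcal L_i$ equal a common function $\mathcal L$.

An expected excess of at most $\varrho$ implies $(f,3\varrho)$-robustness. Our lower bounds therefore also apply to guarantees in expectation.

### 2.2 Differential Privacy

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in S]\le e^\varepsilon\Pr[M(\mathcal D')\in S]+\delta$ for all events $S$ and all datasets differing in one record.

**Definition 2.2.** A distributed algorithm is *$(\varepsilon,\delta)$-DP* if the server's view is $(\varepsilon,\delta)$-DP in each honest worker's dataset, whatever the other datasets are.

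Given the exchange with worker $i$, the rest of the view does not depend on $\mathcal D_i$. So this agrees with the definition of Allouah et al. (2023).

### 2.3 Assumptions

The lower bounds use the following assumption, where $c_0$ is a small and $C_0$ a large absolute constant.

**Assumption 2.1.** $0<\varepsilon\le1$, $\ 0\le\delta\le c_0\varepsilon^2/(mn^3)$, and $d\ge C_0\ln(nm)$.

## 3 Lower Bound

In this section $\Theta=[K]$, $\mathcal X=[0,1]^K$ and $\ell(\theta;x)=1-x_\theta$, and Assumption 2.1 holds.

**Theorem 3.1.** *Every $(\varepsilon,\delta)$-DP and $(f,\varrho)$-robust algorithm has $\varrho=\Omega(R/\log n)$, with $R$ as in (1).*

The theorem follows by taking the largest of the bounds in Propositions 3.1–3.3. Each concerns an arbitrary $(\varepsilon,\delta)$-DP and $(f,\varrho)$-robust algorithm.

**Comparison with prior work.** Allouah et al. derive their coupled term from a one-dimensional problem, and their full bound assumes $G\ge1$. Our honest workers are identically distributed, and the factor $d$ comes from hiding many quality levels at once. Our adversaries are also weak: they are chosen at random in advance and see only their own exchange with the server.

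**Discussion on assumptions.** The condition on $\delta$ is polynomial and does not involve $K$. Some condition on $d$ is needed, because when $n$ or $m$ is far larger than $K$, the server can afford to estimate every model separately.

### 3.1 Case I: Sampling Error

**Proposition 3.1.** $\varrho=\Omega\big(\min\{1,\sqrt{d/m}\}\big)$.

*Sketch of proof.* One model is slightly better than the rest. No worker can single it out, and a private worker conveys only $O(m)$ bits about $K$ models. This is a hide-and-seek argument in the spirit of Shamir (2014).

### 3.2 Case II: Non-adversarial Setting

**Proposition 3.2.** $\displaystyle\varrho=\Omega\Big(\min\Big\{1,\ \frac1{\sqrt{\log n}}\min\Big\{\frac d{\sqrt m},\frac d{\varepsilon m}\Big\}\Big\}\Big)$.

*Sketch of proof.* We place the models on $d/\log n$ levels, each polynomially rarer than the previous one. A model that looks good to a worker is then most likely a lucky model from a lower level. This makes the maximal correlation between instance and data polynomially small. Privacy bounds the likelihood ratios to which this contraction is applied.

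### 3.3 Case III: Adversarial Setting

**Proposition 3.3.** $\displaystyle\varrho=\Omega\Big(\min\Big\{1,\ \frac{\nu d}{\varepsilon m\log n}\Big\}\Big)$.

*Sketch of proof.* We use the exponential prior of Section 1.2, with $b$ of order $\nu/(\varepsilon m\log n)$. If $\nu=f/n$, the adversaries cancel the honest workers' signal. If $\nu=1/\sqrt n$, the signal is too weak to detect even without them.

The same term appears when there is no sampling error.

**Theorem 3.2.** *There is an absolute $c_1>0$ such that the bound of Proposition 3.3 holds for every $(\varepsilon,\delta)$-DP and empirically $(f,\varrho)$-robust algorithm in each of these cases:*

1. *$m\ge576$ and $\varepsilon\sqrt m\le c_1\nu/\ln n$;*
2. *$\delta=0$ and $\varepsilon\le c_1\nu$.*

When $f/n$ is constant, the second case allows a constant $\varepsilon$. It uses a different construction, based on random walks in an expander.

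## 4 Our Algorithm: Vote-Bisect

### 4.1 Description of Vote-Bisect

The algorithm takes a parameter $G\ge0$, which bounds the typical distance between $\mathcal L_i(\theta)$ and $\mathcal L(\theta)$. Set $\beta=1/50$, $r=\lceil\log_2(K/\beta)\rceil$, and
$$A_t=30\nu\ln\frac{2t^2}\beta,\qquad a_t=\frac{8A_t}{\beta t},\qquad \tau=\max\Big\{\frac{1600\,G}{\beta^2},\ \frac4{\varepsilon m}\sum_{t=1}^ra_t\Big\}.$$

> **Algorithm 1 (Vote-Bisect).**
>
> 1. For each $\theta$, the server publishes an independent standard Gumbel variable $\Gamma_\theta$ and a uniform label $\chi(\theta)\in\{\pm1\}^r$. Worker $i$ forms the scores $S_i(\theta)=\Gamma_\theta-\mathcal L_i(\theta)/\tau$. All models start active.
> 2. For $t=1,\dots,r$, split the active models into $\Theta^+$ and $\Theta^-$ according to $\chi_t$. If one part is empty, keep the other. Otherwise:
>    - Worker $i$ computes $\phi_i=\max_{\Theta^+}S_i-\max_{\Theta^-}S_i$.
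>    - It sends a vote in $\{\pm1\}$ with mean $\tanh(a_t\phi_i)$.
>    - The server keeps the part with more votes, breaking ties arbitrarily.
> 3. Output any active model.

Each worker evaluates each model once and uploads $O(d)$ bits.

### 4.2 Privacy of Vote-Bisect

**Theorem 4.1.** *Algorithm 1 is $(\varepsilon,0)$-DP.*

*Proof.* Changing one record changes $\phi_i$ by at most $2/(m\tau)$. A vote with mean $\tanh x$ has log-probabilities $\pm x-\ln(2\cosh x)$, which are 2-Lipschitz in $x$. So round $t$ is $4a_t/(m\tau)$-DP for every history. These budgets sum to at most $\varepsilon$. ∎

### 4.3 Accuracy of Vote-Bisect

**Theorem 4.2.** *Let $f\le n/4$. Suppose that $\mathbb E\exp(|\mathcal L_i(\theta)-\mathcal L(\theta)|/G)\le e$ for every honest $i$ and every $\theta$. For $G=0$, this means $\mathcal L_i=\mathcal L$. Then, against every adversary and with probability at least $0.9$,*
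$$\mathcal L(\hat\theta)-\min\mathcal L=O\Big(d\,G+\frac{\nu d\log^2(d+2)}{\varepsilon m}\Big).$$

The hypothesis concerns one model at a time, so independent samples satisfy it with $G=1/\sqrt m$. A uniform deviation bound would lose a factor $\sqrt d$ and miss the second term of (1).

## 5 Tight Upper Bound

**Corollary 5.1.** *Let $f\le n/4$ and let Assumption 2.1 hold. For every loss with values in $[0,1]$, some $(\varepsilon,0)$-DP algorithm is $(f,\varrho)$-robust with $\varrho=O\big(R\,(\log n+\log^2d)\big)$.*

*Proof.* The bound $\varrho\le1$ is trivial. If $\varepsilon\le1/\sqrt m$, apply Theorem 4.2 with $G=1/\sqrt m$. Its hypothesis holds by Hoeffding's lemma, since $2e^{1/8}\le e$.

If $\varepsilon>1/\sqrt m$, each worker first proposes a model using the exponential mechanism with budget $\varepsilon/2$. The server then runs Algorithm 1 on the at most $n$ proposals, with budget $\varepsilon/2$ and $G=\sqrt{\ln(2nK/\beta)/(2m)}$.

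With probability at least $1-\beta$, all honest losses are uniformly within $G$ of $\mathcal L$. Condition on such data. A fixed honest proposal has excess $2G+O(d/(\varepsilon m))$ with probability at least $1-\beta$. Theorem 4.2 applies to whatever set is proposed. With probability at least $0.86$, the total excess is $O\big(\sqrt{d/m}\,\log n+d\log^2d/(\varepsilon m)\big)$. ∎

**Corollary 5.2.** *Consider $[0,1]$-valued losses on the unit ball of $\mathbb R^D$ whose gradients and Hessians are bounded by a sufficiently large absolute constant. Theorems 3.1 and 3.2 hold for such a loss with $d=D\ln2$. Corollary 5.1 holds for all such losses with $d=O(D\log(3m))$.*

*Proof.* Choose $K=2^D$ points $v_j$ in the ball at pairwise distance at least $1/2$. Put
$$\ell(\theta;x)=1-\sum_jx_j\,(1-16\|\theta-v_j\|^2)_+^3 .$$
The bumps have disjoint interiors, so this loss is in the class. Replacing $\theta$ by the nearest $v_j$ never increases the loss, which gives the lower bounds. For the upper bound, use a $1/m$-net with at most $(3m)^D$ points. ∎

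**Tightness.** Theorem 3.1 and Corollary 5.1 establish (1). Theorem 4.2 with $G=0$ likewise matches Theorem 3.2 up to logarithms. With independent samples, the coupled term is the largest in (1) when $f\ge\sqrt n$ and $\varepsilon\sqrt m\le f/n$. For $\varepsilon\ge1/\sqrt m$, collaboration gains at most logarithmic factors even without adversaries.

## 6 Conclusions and Future Work

For general losses, the adversarial fraction multiplies the whole privacy cost of a single worker, including its dimension factor. The dimension-free coupling known for strongly convex problems depends on their structure.

Three questions remain. Our bounds differ by logarithmic factors, and the algorithm is analyzed only for $f\le n/4$. We do not know whether the second case of Theorem 3.2 extends to approximate DP. Finally, our rate is a worst case over classes, and the algorithm enumerates the class. It would be useful to know which structured non-convex classes keep a dimension-free coupling.

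## Organization of the Appendix

Appendix A proves two general lemmas and then the results of Section 3. Appendix B proves Theorem 4.2. We write sums over outputs; for uncountable message spaces they are integrals of densities. The constants $c_1$ and $C_1$ below are fixed first, and $c_0$ and $C_0$ afterwards.

## A Lower Bounds

For $p\in[1/4,3/4]^K$, let $P_p$ be the product Bernoulli law with mean $p$. Under $P_p$, model $\theta$ has excess $\max_jp_j-p_\theta$. We write $h^2(q,q')=1-\sum_y\sqrt{q(y)q'(y)}$, so that $\mathrm{TV}\le\sqrt2\,h$.

### A.1 From One Worker to an Attack

Let $z$ be a random secret that determines $\mathcal L$. Given $z$, the honest datasets are drawn independently from a law $\mu_z$ covered by the robustness guarantee. Let $\mu_\circ$ be any fixed law on datasets. For a mechanism on one dataset, let $q_z$ and $q_\circ$ be its output laws under $\mu_z$ and $\mu_\circ$.

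**Lemma A.1.** *Suppose that each fixed model has excess at least $\Delta$ with probability at least $1/2$ over $z$. Suppose also that all $(\varepsilon,\delta)$-DP mechanisms satisfy (a), or that all satisfy (b):*
$$\text{(a)}\quad\mathbb E_z\,h^2(q_z,q_\circ)\le\frac1{2048n},\qquad\text{(b)}\quad\mathbb E_z\sum_y\Big(q_z(y)-\Big(1+\frac f{32n}\Big)q_\circ(y)\Big)_+\le\frac1{32n}.$$
*Then every $(\varepsilon,\delta)$-DP and $(f,\varrho)$-robust algorithm has $\varrho\ge\Delta$.*

In particular, (b) holds whenever $\mathbb E_z\mathrm{TV}(q_z,q_\circ)\le1/(32n)$.

*Proof.* A view $y$ has probability $s(y)\prod_iu_i(y;\mathcal D_i)$. Here $s$ collects the server's choices, and $u_i$ is the probability that worker $i$ gives these replies when asked these queries. Let $u_i^z$ and $u_i^\circ$ be the averages of $u_i$ over $\mu_z$ and $\mu_\circ$. The law $Q=s\prod_iu_i^\circ$ does not depend on $z$.

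Let $M_i$ map $\mathcal D_i$ to the view when all other workers are honest with data from $\mu_\circ$. It is $(\varepsilon,\delta)$-DP, so the hypothesis applies to it, with $q_\circ=Q$.

We construct an attack under which the law $Q_z$ of the view satisfies $\mathbb E_z\mathrm{TV}(Q_z,Q)\le1/16$. The output then has excess below $\Delta$ with probability at most $1/2+1/16<2/3$, which proves the lemma.

*Under (a)* nobody is corrupted, and we use an argument of Jayram (2009). For $I\subseteq[n]$, put $\alpha_I=\prod_{i\in I}\sqrt{u_i^z/u_i^\circ}$ and $h_I=1-\mathbb E_Q\alpha_I$. Since $\mathbb E_Q\alpha_I^2\le1$, we have $\mathbb E_Q(1-\alpha_I)^2\le2h_I$. For disjoint $I$ and $I'$,
$$h_{I\cup I'}=h_I+h_{I'}-\mathbb E_Q(1-\alpha_I)(1-\alpha_{I'}).$$
Consider a partition into $2^j$ blocks, some possibly empty. Expanding $\mathbb E_Q\big(\sum_I(1-\alpha_I)\big)^2\ge0$ shows that the cross terms, summed over unordered pairs, are at least $-\sum_Ih_I$. A random perfect matching contains each pair with probability $1/(2^j-1)$. Hence some matching merges the blocks in pairs while multiplying $\sum_Ih_I$ by at most $(1-2^{-j})^{-1}$.

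The product of these factors over $j\ge1$ is below 4. Starting from singletons gives $h^2(Q_z,Q)\le4\sum_ih_{\{i\}}$. By (a), applied to each $M_i$, this has mean at most $1/512$. So $\mathbb E_z\mathrm{TV}(Q_z,Q)\le1/16$.

*Under (b)*, corrupt each worker independently with probability $\gamma=f/(32n)$. For a prefix $v$ of worker $i$'s exchange, let
$$w(v)=u_i^\circ(v)-(1-\gamma)u_i^z(v).$$
When $v$ ends with a query, the corrupted worker gives reply $o$ with probability proportional to $w(vo)_+$. It replies arbitrarily if all these weights vanish. Let $u_i^{\rm adv}(v)$ be the product of its reply probabilities.

We claim that $\gamma u_i^{\rm adv}(v)\le w(v)_+$. Equality holds for the empty prefix. Also $\sum_ow(vo)=w(v)$, so $\sum_ow(vo)_+\ge w(v)_+$, and the claim follows by induction.

Averaged over the corruption coin, worker $i$ therefore has the factor
$$u_i'=(1-\gamma)u_i^z+\gamma u_i^{\rm adv}\le\max\{u_i^\circ,(1-\gamma)u_i^z\}\le u_i^\circ+\big(u_i^z-(1+\gamma)u_i^\circ\big)_+ .$$
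Let $Q^{(i)}$ be $Q$ with $u_i^\circ$ replaced by $u_i'$. By (b) applied to $M_i$, we get $\mathbb E_z\mathrm{TV}(Q^{(i)},Q)\le1/(32n)$. When all factors are replaced, the distance to $Q$ is
$$\mathbb E_Q\Big(1-\prod_i\frac{u_i'}{u_i^\circ}\Big)_+\le\sum_i\mathbb E_Q\Big(1-\frac{u_i'}{u_i^\circ}\Big)_+=\sum_i\mathrm{TV}(Q^{(i)},Q),$$
which has mean at most $1/32$. Finally, more than $f$ workers are selected with probability at most $1/32$, by Markov's inequality. In that event we corrupt nobody. The total is at most $1/16$. ∎

### A.2 Concentration of Private Transcripts

Let $p$ be random and let $N\ge m$. Given $p$, let $X$ consist of $N$ independent rows from $P_p$. Let $X'$ be $X$ with a uniformly chosen row redrawn from $P_p$. The pair $(X,X')$ is exchangeable. We will consider priors that satisfy
$$\operatorname{Var}F(X)\le12\,b^2N^2\,\mathbb E\big(F(X)-F(X')\big)^2\quad\text{for all }F.\tag{2}$$
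For an $(\varepsilon,\delta)$-DP mechanism on $m$ records, let $g_y(X)$ be the probability that it outputs $y$ on $m$ rows of $X$ sampled without replacement. With $\mu_p=P_p^m$ and $\mu_\circ=\mathbb E\mu_p$, we have
$$q_p(y)=\mathbb E[g_y\mid p],\qquad q_\circ(y)=\mathbb Eg_y .$$

The next lemma adapts the level-set argument of Gromov and Milman (1983) to approximate DP.

**Lemma A.2.** *Assume (2). Let $\eta=28b\varepsilon m\le1$ and $\zeta=\delta N/(4\varepsilon^2m)$. For every integer $J\ge0$, with $\kappa=(1+\eta)^{2J+2}$,*
$$\mathbb E\,h^2(g(X),q_\circ)\le\frac{\eta^2}{16}(1+4\zeta),\qquad\sum_y\mathbb E\big(g_y-\kappa q_\circ(y)\big)_+\le2^{-J}+8\kappa\zeta.$$

*Proof.* Sampling $m$ of $N$ rows turns $(\varepsilon,\delta)$-DP into $\big(\ln(1+\frac mN(e^\varepsilon-1)),\frac mN\delta\big)$-DP (Balle et al., 2018). So $g$ is $(\varepsilon',\delta m/N)$-DP with $\varepsilon'=2\varepsilon m/N$. Put
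$$\zeta_y=\varepsilon'^{-2}\,\mathbb E\big(g_y(X)-e^{\varepsilon'}g_y(X')\big)_+,$$
so that $\sum_y\zeta_y\le\zeta$. For $u\ge v\ge0$, splitting $u-v$ at $e^{-\varepsilon'/2}u$ gives
$$(u-v)^2\le\tfrac12\varepsilon'^2u^2+2(u^2-e^{\varepsilon'}v^2)_+ .$$

Fix $y$. Let $\varphi=\sqrt{g_y}$, $F_s=(\varphi-s)_+$ and $W(s)=\mathbb E[\varphi^2\mathbf 1\{\varphi>s\}]$. By exchangeability and the last display,
$$\mathbb E(F_s(X)-F_s(X'))^2\le\varepsilon'^2\big(W(s)+4\zeta_y\big).$$
Since $bN\varepsilon'=\eta/14$, inequality (2) yields
$$\operatorname{Var}F_s\le\frac{\eta^2}{16}\big(W(s)+4\zeta_y\big).\tag{3}$$
For the first claim, take $s=0$ in (3) and use
$$\mathbb E h^2=\sum_y\Big(q_\circ(y)-\sqrt{q_\circ(y)}\,\mathbb E\sqrt{g_y}\Big)\le\sum_y\operatorname{Var}\sqrt{g_y}.$$

For the second, let $s_0=(1+\eta)\sqrt{q_\circ(y)+4\zeta_y}$. By (3), $s_0$ is at least the mean of $\varphi$ plus its standard deviation. Cantelli's inequality gives $\Pr[\varphi>s_0]\le1/2$. For $s\ge s_0$, Cauchy–Schwarz then gives $\mathbb EF_s^2\le2\operatorname{Var}F_s$. On the event $\varphi>(1+\eta)s$ we have $F_s\ge\eta\varphi/2$. Therefore
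$$W((1+\eta)s)\le\frac8{\eta^2}\operatorname{Var}F_s\le\tfrac12W(s)+2\zeta_y .$$
Iterating gives $W((1+\eta)^Js_0)\le2^{-J}q_\circ(y)+4\zeta_y$. The square of this threshold is $\kappa(q_\circ(y)+4\zeta_y)$. Hence
$$\mathbb E(g_y-\kappa q_\circ(y))_+\le4\kappa\zeta_y+2^{-J}q_\circ(y)+4\zeta_y.$$
Summing over $y$ finishes the proof. ∎

From now on, $J$ is the integer with $512n\le2^J<1024n$.

### A.3 Proof of Proposition 3.1

Let $z$ be uniform on $[K]$ and let $a=\min\{1/2,\sqrt{d/(48m)}\}$. Under $\mu_\circ$, all entries are independent Bernoulli$(1/4)$. Under $\mu_z$, column $z$ has mean $1/4+a$ instead. A fixed model has excess $a$ unless it equals $z$.

Let $X\sim\mu_\circ$, and let $Y$ be the output of an $(\varepsilon,\delta)$-DP mechanism on $X$. The likelihood ratios $\Lambda_z=\mu_z(X)/\mu_\circ(X)$ are independent, have mean 1, and satisfy $\mathbb E\Lambda_z^2=(1+16a^2/3)^m\le K^{1/8}$.

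We first prove a crude max-information bound, in the style of Rogers et al. (2016). Let $k_t$ be the law of $Y$ given the first $t$ rows. Privacy gives $\sum_y(k_t(y)-e\,k_{t-1}(y))_+\le\delta$, so $\Pr[k_t(Y)>2e\,k_{t-1}(Y)]\le2\delta$. Outside an event of probability $2m\delta$, we thus have $k_m(Y)\le e^{2m}k_0(Y)$. For every event $E$,
$$\Pr[(X,Y)\in E]\le2m\delta+e^{2m}\sup_y\Pr[(X,y)\in E].\tag{4}$$

With $\sigma_z(y)=\operatorname{sign}(q_z(y)-q_\circ(y))$,
$$2\,\mathbb E_z\mathrm{TV}(q_z,q_\circ)=\mathbb E\Big[\frac1K\sum_z\sigma_z(Y)(\Lambda_z-1)\Big].$$
Let $\tilde\Lambda_z=\min\{\Lambda_z,K^{1/4}\}$ and $U=\frac1K\sum_z\sigma_z(Y)(\tilde\Lambda_z-\mathbb E\tilde\Lambda_z)$. Since $\mathbb E(\Lambda_z-\tilde\Lambda_z)\le K^{-1/8}$, the right side is at most $2K^{-1/8}+\mathbb EU$.

With a fixed $y$ in place of $Y$, Hoeffding's inequality gives $\Pr[U>K^{-1/8}]\le e^{-2K^{1/4}}$. Moreover, $|U|\le1+\frac1K\sum_z\Lambda_z$, whose second moment is at most 5. By (4) and Cauchy–Schwarz,
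$$2\,\mathbb E_z\mathrm{TV}(q_z,q_\circ)\le3K^{-1/8}+\sqrt{5\big(2m\delta+e^{2m-2K^{1/4}}\big)}.$$
This is at most $1/(16n)$ under Assumption 2.1. Lemma A.1 gives $\varrho\ge a$. ∎

### A.4 Proof of Proposition 3.2

For a large absolute constant $C_1$, set
$$N=\max\{m,\lceil(84\varepsilon m)^2\rceil\},\quad B=C_1n^6,\quad T=\Big\lfloor\frac d{2\ln B}\Big\rfloor\ge1,\quad a=\min\Big\{\sqrt{\frac{\ln B}{24N}},\frac1{2T}\Big\}.$$
The secret is $p$, with $p_j=1/4+a\xi_j$. The levels $\xi_j$ are independent with law $\pi_t\propto B^{-t}$ on $\{0,\dots,T\}$.

**Excess.** We have $\pi_0\ge15/16$ and $\pi_T\ge K^{-1/2}/2$. So, with probability at least $1/2$, a fixed model is at level 0 while another is at level $T$. Its excess is then $aT=\Omega(\min\{1,d/\sqrt{N\log n}\})$, which is the claimed bound.

**Maximal correlation.** Consider one column $c\in\{0,1\}^N$ with level $\xi$. Let $\mathsf P_t$ be its law at level $t$, and let $\bar{\mathsf P}=\sum_t\pi_t\mathsf P_t$. For $\psi$ with $\psi(0)=0$,
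$$\mathbb E\big(\mathbb E[\psi(\xi)\mid c]\big)^2=\sum_{t,u\ge1}H_{tu}\sqrt{\pi_t}\psi(t)\sqrt{\pi_u}\psi(u),\qquad H_{tu}=\sqrt{\pi_t\pi_u}\sum_c\frac{\mathsf P_t(c)\mathsf P_u(c)}{\bar{\mathsf P}(c)}.$$
For $1\le t\le u$, use $\bar{\mathsf P}\ge\pi_{t-1}\mathsf P_{t-1}$. Every Bernoulli variance here is at least $3/16$, so
$$H_{tu}\le B^{-1-(u-t)/2}\Big(1+\tfrac{16}3a^2(u-t+1)\Big)^N\le B^{-3/4-(u-t)/4}.$$
The symmetric nonnegative matrix $H$ thus has row sums, and hence operator norm, at most $\lambda^2:=3B^{-3/4}$. Therefore
$$\mathbb E\operatorname{Var}(\psi\mid c)\ge(1-\lambda^2)\mathbb E\psi^2\ge(1-\lambda^2)\operatorname{Var}\psi.$$
The two outer terms are unchanged by adding a constant to $\psi$. So the maximal correlation of $\xi$ and $c$ is at most $\lambda$.

Maximal correlation is symmetric, and for independent pairs it equals the largest value over the pairs (Witsenhausen, 1975). Hence
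$$\operatorname{Var}\big(\mathbb E[F(X)\mid p]\big)\le\lambda^2\operatorname{Var}F(X)\quad\text{for all }F.\tag{5}$$

**Conclusion.** By (5), $\lambda^2\le1/2$ and the Efron–Stein inequality,
$$\operatorname{Var}F\le2\,\mathbb E\operatorname{Var}(F\mid p)\le N\,\mathbb E(F(X)-F(X'))^2.$$
So (2) holds with $b=N^{-1/2}$. In Lemma A.2 this gives $\eta\le1/3$ and $\kappa\le2^{J+1}\le2048n$. Also $\zeta=O(\delta(\varepsilon^{-2}+m))=O(c_0/n^2)$.

Split $g_y$ into $\min\{g_y,\kappa q_\circ(y)\}$ and the remainder. Apply (5) to the first part and Lemma A.2 to the second:
$$2\,\mathbb E_p\mathrm{TV}(q_p,q_\circ)\le\lambda\kappa+2(2^{-J}+8\kappa\zeta)\le\frac1{16n},$$
for $C_1$ large and $c_0$ small. Lemma A.1 gives $\varrho\ge aT$. ∎

### A.5 Proof of Proposition 3.3

For a small absolute constant $c_1\le1/200$, set
$$b=\min\Big\{\frac1{24},\frac{c_1\nu}{\varepsilon m\ln n}\Big\},\qquad N=\max\{m,\lceil b^{-2}\rceil\}.$$
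The secret is $p$, with $p_j=1/4+\min\{b\xi_j,1/2\}$ for independent standard exponentials $\xi_j$.

**Excess.** Fix $\theta$. With probability at least $1-e^{-2}-e^{-\sqrt K}\ge3/4$, we have $\xi_\theta\le2$ and $\max_j\xi_j\ge d/2$. Then
$$\max_jp_j-p_\theta\ge2\Delta-2b,\qquad\Delta:=\tfrac14\min\{bd,1\}.\tag{6}$$
Since $d\ge24$, we have $\Delta\ge6b$, so this excess is at least $\Delta$.

**Poincaré inequality.** Write $X_{-t}$ for all rows but the $t$-th, and let
$$\mathcal E=\sum_t\mathbb E\operatorname{Var}(F\mid p,X_{-t})=\frac N2\,\mathbb E(F(X)-F(X'))^2.$$
Efron–Stein gives $\mathbb E\operatorname{Var}(F\mid p)\le\mathcal E$. For $\bar F(p)=\mathbb E[F\mid p]$, the score identity used in fingerprinting arguments reads
$$\partial_j\bar F(p)=\sum_{t=1}^N\mathbb E\Big[F\,\frac{X_{tj}-p_j}{p_j(1-p_j)}\,\Big|\,p\Big].$$
Given $p$ and $X_{-t}$, the variables $(X_{tj}-p_j)/\sqrt{p_j(1-p_j)}$, $j\in[K]$, are centered and orthonormal. Cauchy–Schwarz over $t$, Jensen's inequality, and Bessel's inequality over $j$ give $\mathbb E\|\nabla\bar F\|^2\le\frac{16}3N\mathcal E$.

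A product of standard exponentials satisfies $\operatorname{Var}\psi\le4\,\mathbb E\|\nabla\psi\|^2$ for Lipschitz $\psi$, in every dimension (Bobkov and Ledoux, 1997). Hence $\operatorname{Var}\bar F\le\frac{64}3b^2N\mathcal E$. Adding the two parts of the variance and using $b^2N\ge1$ proves (2).

**Conclusion.** In Lemma A.2 we have
$$\eta\le\frac{28c_1\nu}{\ln n},\qquad\zeta=O\big(\delta(\varepsilon^{-2}+mn\ln^2n)\big)\le\frac1{1024n},$$
where the last step holds for $c_0$ small.

- If $\nu=1/\sqrt n$, the first bound of Lemma A.2 is at most $1/(2048n)$ for $c_1$ small.
- If $\nu=f/n$, then $\kappa\le1+f/(32n)$ for $c_1$ small, because $J=O(\ln n)$. The second bound of Lemma A.2 is at most $2^{-J}+16\zeta\le1/(32n)$.

Both quantities are convex in $g$, so the bounds pass to $q_p=\mathbb E[g\mid p]$. Thus (a) or (b) holds, and Lemma A.1 gives $\varrho\ge\Delta$. ∎

### A.6 Proof of Theorem 3.2

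**First case.** In Section A.5 we now have $b\ge m^{-1/2}$, so $N=m$. Take $z=(p,X)$, and give each honest worker the rows of $X$ in random order. Then $q_z=g(X)$, for which (a) or (b) was shown above.

Consider column $\theta$ and a column maximizing $p_j$. By Chebyshev's inequality, each has empirical mean within $2/\sqrt m\le2b$ of its true mean with probability at least $15/16$. By (6), the empirical excess of $\theta$ is at least $2\Delta-6b\ge\Delta$ with probability at least $5/8$. Lemma A.1 applies.

**Second case.** Let $V\subseteq\Theta$ have $\lfloor\sqrt K\rfloor^2$ elements. There is an 8-regular multigraph on $V$ whose walk matrix has all nontrivial eigenvalues at most $5\sqrt2/8$ in modulus (the Margulis–Gabber–Galil graph; see Hoory et al., 2006). A power of it has degree $D_0=n^{O(1)}$ and a symmetric walk matrix $\mathsf A$ with
$$\|\mathsf A\psi-\mathbb E\psi\|_2\le\lambda\|\psi\|_2,\qquad\lambda=10^{-6}/n.$$
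Norms and means refer to the uniform law on $V$. Distances refer to this power, and models outside $V$ are at infinite distance. Set
$$T=\min\Big\{m,\Big\lfloor\frac d{2\ln D_0}\Big\rfloor\Big\},\qquad k=\min\Big\{\Big\lfloor\frac mT\Big\rfloor,\Big\lfloor\frac{c_1\nu}\varepsilon\Big\rfloor\Big\}\ge1 .$$

*The datasets.* For a stationary walk $Z_0,\dots,Z_T$, let $\Phi_t(\theta)=\min\{\operatorname{dist}(\theta,Z_t),t\}$. Then $\Phi_0=0$ and $|\Phi_t-\Phi_{t-1}|\le1$. Block $t$ consists of $k$ copies of the record $(1-\Phi_t+\Phi_{t-1})/2$. The remaining records are *neutral*, with all coordinates equal to $1/2$.

Let $z$ be uniform on $V$, and let $\mu_z$ be the law of this dataset given $Z_T=z$. The sum telescopes, so every dataset from $\mu_z$ has the same loss,
$$\mathcal L(\theta)=\frac12+\frac k{2m}\min\{\operatorname{dist}(\theta,z),T\}.$$
At most $D_0^T\le\sqrt K\le|V|/2$ secrets lie at distance less than $T$ from a fixed model. So we may take $\Delta=kT/(2m)$, which has the claimed order.

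*The transcript.* Fix an $(\varepsilon,0)$-DP mechanism and an output $y$. Let $\psi_t(v)$ be the probability of $y$, given $Z_t=v$, when all blocks after $t$ are made neutral. Making block $t$ neutral as well changes $k$ records. By the Markov property, it turns $\psi_t$ into $\mathsf A\psi_{t-1}$. Therefore
$$e^{-k\varepsilon}\mathsf A\psi_{t-1}\le\psi_t\le e^{k\varepsilon}\mathsf A\psi_{t-1}.\tag{7}$$
We claim that $\|\psi_t\|_2\le16\,\mathbb E\psi_t$. This holds for the constant $\psi_0$. Since $k\varepsilon\le1$, induction gives
$$\|\psi_t\|_2\le e\big(\mathbb E\psi_{t-1}+\lambda\|\psi_{t-1}\|_2\big)\le2e\,\mathbb E\psi_{t-1}\le2e^2\,\mathbb E\psi_t\le16\,\mathbb E\psi_t .$$

Let $\mu_\circ$ be the unconditional law of the dataset with block $T$ neutral. Then $q_\circ(y)=\mathbb E\psi_{T-1}$ and $q_z(y)=\psi_T(z)$. Put $\gamma=e^{k\varepsilon}-1\le2c_1\nu$. By (7),
$$|q_z(y)-q_\circ(y)|\le\gamma q_\circ(y)+\omega_z(y),\qquad \omega_z(y)=2|\mathsf A\psi_{T-1}(z)-\mathbb E\psi_{T-1}|.$$
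By the claim, $\mathbb E_z\sum_y\omega_z(y)\le32\lambda$.

If $\nu=f/n$, this gives (b). If $\nu=1/\sqrt n$, use $(\sqrt{q_z}-\sqrt{q_\circ})^2\le\min\{|q_z-q_\circ|^2/q_\circ,\,|q_z-q_\circ|\}$ and split according to whether $\omega_z\le\gamma q_\circ$. This gives $\mathbb E_zh^2\le2\gamma^2+32\lambda\le1/(2048n)$, which is (a). Lemma A.1 concludes the proof. ∎

## B Upper Bound: Proof of Theorem 4.2

Let $S(\theta)=\Gamma_\theta-\mathcal L(\theta)/\tau$. Let $\theta^*$ be its maximizer, and put $\Delta_\theta=S(\theta^*)-S(\theta)$.

**Few models are close to the leader.** The variables $e^{-S(\theta)}$ are independent exponentials with rates $\lambda_\theta=e^{-\mathcal L(\theta)/\tau}$. Their minimum $E^*$ has mean $1/\sum_\theta\lambda_\theta$, and $\Pr[\theta^*=\theta]\propto\lambda_\theta$. By memorylessness, given $\theta^*$ and $E^*$, each other model has $\Delta_\theta\le s$ with probability at most $\lambda_\theta(e^s-1)E^*$. Hence
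$$\mathbb E\,\#\{\theta\ne\theta^*:\Delta_\theta\le s\}\le e^s-1.\tag{8}$$

**Good events.** Call $\theta$ a *$t$-rival* if its label first differs from that of $\theta^*$ at position $t$. For honest $i$, define
$$W_i=\sum_\theta\exp\Big(\frac{|\mathcal L_i(\theta)-\mathcal L(\theta)|}G-2\Delta_\theta\Big)\ge1,$$
reading $0/0$ as 0. Each of the following events fails with probability at most $\beta$.

1. $\mathcal L(\theta^*)\le\min\mathcal L+\tau\ln(K/\beta)$. Each worse model is the leader with probability at most $\beta/K$.

2. No other model shares the label of $\theta^*$. This uses $K2^{-r}\le\beta$.

3. For all $t$, every $t$-rival has $\Delta_\theta\ge\beta t/4$. By (8) and convexity, the failure probability is at most
$$\sum_t2^{-t}(e^{\beta t/4}-1)\le\beta\sum_t2^{-t}(e^{t/4}-1)\le\beta.$$

4. $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\ln W_i\le2/\beta$. By (8), $\mathbb E\sum_\theta e^{-2\Delta_\theta}\le\int_0^\infty2e^{-2s}e^s\,ds=2$. The data are independent of the Gumbel variables, so $\mathbb EW_i\le2e$ and $\mathbb E\ln W_i\le2$. Markov's inequality applies.

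Condition on data, labels and Gumbel variables for which all four events hold.

**Margins.** By the definition of $W_i$, every model satisfies $|\mathcal L_i(\theta)-\mathcal L(\theta)|\le G(\ln W_i+2\Delta_\theta)$. Put $w_i=(2G/\tau)\ln W_i$. For every $t$-rival,
$$S_i(\theta^*)-S_i(\theta)\ge\Big(1-\frac{2G}\tau\Big)\Delta_\theta-w_i\ge\frac{\beta t}8-w_i .$$
By event 4 and the choice of $\tau$, the honest average of $w_i$ is at most $\beta/400$.

**Votes.** Suppose that $\theta^*$ is active in round $t$ and a vote is held. The opposite part consists of the $t$-rivals. Orient the votes $Y_i$ so that $+1$ favors $\theta^*$, and write $A=A_t$. The honest votes are independent with means $\tanh x_i$, where $x_i\ge A-a_tw_i$. The honest average of $a_tw_i$ is at most $0.02A$.

We have $\ln\mathbb Ee^{-AY_i}=\ln\cosh(x_i-A)-\ln\cosh x_i$. As a function of $x_i$, this has derivative in $[-\min\{A,2\},0]$, and it equals $-\ln\cosh A$ at $x_i=A$. The server can discard $\theta^*$ only if $\sum_{\mathcal H}Y_i\le f$. By Chernoff's bound, the probability of this is at most
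$$\exp\big(Af-|\mathcal H|\ln\cosh A+0.02\,|\mathcal H|\,A\min\{A,2\}\big).$$

Let $\bar A=\min\{A,A^2\}$. Then $\ln\cosh A\ge0.43\bar A$ and $0.02A\min\{A,2\}\le0.04\bar A$. Since $f\le n/4$ and $A\ge4f/n$, we also have $Af\le|\mathcal H|\bar A/3$. With $|\mathcal H|\ge3n/4$, the probability is at most $e^{-n\bar A/30}$. By the definition of $A_t$, this is at most $\beta/(2t^2)$.

Summing over $t$, the leader survives all rounds except with probability $\beta$. By event 2 it is then the output. The total failure probability is at most $5\beta=0.1$.

Finally, $\sum_{t\le r}a_t=O(\nu\log^2(d+2))$. By event 1, the excess is at most
$$\tau\ln(K/\beta)=O\Big(d\,G+\frac{\nu d\log^2(d+2)}{\varepsilon m}\Big).\qquad∎$$
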